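# GAUSSIAN ESTIMATES FROM CONTRASTIVE DIVERGENCE IN EXPONENTIAL FAMILIES AND ENERGY-BASED MODELS

Claude

*Autonomous unpublished manuscript*

Jiang, Wu, Jin and Wong showed that the Contrastive Divergence (CD) algorithm settles into a random walk near the true parameter $\theta_\star$. We show that this walk can be used for finite-sample inference. After a Metropolis correction, online CD has a Gaussian law centered exactly at $\theta_\star$ as an invariant distribution, for every reversible sampler and every learning rate. We connect $K$ such learners in series, so that the negative samples of one are the data of the next. From a pilot estimate, their average is Gaussian with mean $\theta_\star$ and known covariance, up to a total variation error exponentially small in $K$. This holds in any exponential family with fourth moments, and the sampler need not mix. Given a spectral gap, the covariance is within a factor $1+\varepsilon$ of the Cramér–Rao bound, and the error is at most $\delta$ once $n\ge Cd\log^4(n/\delta)$. The dependence on the dimension $d$ is optimal up to logarithms, whereas normality of the Maximum Likelihood Estimate can fail for $n\ll d^2$. For analytic energy-based models, including Restricted Boltzmann Machines with nonsingular information, we turn any $n^{-1/3}$-accurate pilot into a nearly efficient estimate that is Gaussian up to error $\exp(-n^{1/25})$. No partition function is evaluated.

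## 1. Introduction.

1.1. *Exponential Family and Normal Approximation.* Let $X_1,\dots,X_n$ be i.i.d. from the member $p_{\theta_\star}$ of an exponential family

$$p_\theta(dx)=e^{\theta^T\phi(x)-\Lambda(\theta)}c(dx),\qquad \theta\in\mathbb R^d,\tag{1.1}$$

on a standard Borel space. Write $\mathcal I=\nabla^2\Lambda(\theta_\star)$ for the Fisher information. Most inference treats the Maximum Likelihood Estimate (MLE) as a draw from $\mathcal N(\theta_\star,\mathcal I^{-1}/n)$.

This has three weaknesses. The MLE requires $\nabla\Lambda$, which is often intractable. The normal approximation typically has error of order $n^{-1/2}$ even when $d=1$. When $d$ grows, it needs $d^2/n\to0$ in general [19].

We construct a randomized estimate that avoids all three. Its law is close to a Gaussian in total variation. Every confidence set, test or selection rule designed for a Gaussian vector with known covariance can therefore be applied to it, and all error probabilities change by at most that distance.

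1.2. *Contrastive Divergence.* Hinton's CD algorithm [12] starts a short Markov chain Monte Carlo (MCMC) run at an observation $X$, obtains a "negative sample" $Y$, and updates

$$\theta^+=\theta+\eta\,[\phi(X)-\phi(Y)].\tag{1.2}$$

Our starting point is that (1.2) is a conservation law: $\theta^++\eta\phi(Y)=\theta+\eta\phi(X)$. The parameter behaves like a thermometer that exchanges energy with the observation. If the exchange satisfies detailed balance, the reading of the thermometer has the invariant law $\mathcal N(\theta_\star,\eta I_d)$.

One thermometer is wasteful, because the discarded sample $Y$ still carries information about $\theta_\star$. We pass $Y$ to a second learner, its negative sample to a third, and so on. Equilibrium advances along this cascade as a sharp front, and the speed of the front determines the statistical efficiency.

1.3. *Theoretical Studies on Contrastive Divergence and Normal Approximation.* Jiang, Wu, Jin and Wong [14] treated the iterates of CD with a constant learning rate as a Markov chain. Assuming a uniform spectral gap and sufficiently many MCMC steps, they proved that its time average is consistent at a rate close to $n^{-1/3}$. Their drift argument bounds the range of the walk but does not identify its law, and they left non-convex energies open. Glaser, Huang and Gretton [10] obtained the rate $n^{-1/2}$. With order $\log n$ steps per observation, they bounded the asymptotic mean squared error by four times the Cramér–Rao bound. Under a uniform gap for reversible samplers, Theorem 2.2 has the same order of MCMC cost, replaces $4$ by $1+\varepsilon$, and determines the whole finite-sample law of a modified algorithm.

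For growing $d$, Koltchinskii [15] passed Portnoy's barrier [19] for smooth real functionals of the parameter. His bias reduction gives efficient, asymptotically normal estimates in log-concave exponential families with $d\le n^a$, $a<1$. We treat the entire parameter vector in total variation, and need neither log-concavity nor access to the MLE.

Randomizing data into a Gaussian observation is Le Cam's idea [16]; see Carter [6] for multinomial experiments. Computationally efficient transformations are known for particular models, among them two-point families [3], some location families [17] and the spiked covariance model [4]. Besag and Clifford [2] obtained exact tests from chains that need not mix, for one hypothesized distribution at a time.

Several ingredients below have earlier sources. Thermometers of this kind appear in Creutz's demon algorithm [9] and the Gaussian ensemble [7]. The product invariant law of the cascade parallels Burke's theorem for queues in series [5]. Lemma 3.2 follows the entropy method of hydrodynamic limits [11]. The use of imaginary Gaussian noise in Section 3.6 is due to Stefanski [21].

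1.4. *Organization of Paper.* Section 2 defines the cascade and states three theorems. Section 3 proves them. The central step is a drift inequality for relative entropy that has a sharp constant and links each learner to its predecessor. Section 4 shows that the sample size is nearly optimal and treats two kinds of Boltzmann machine. Section 5 discusses the scope of the results.

## 2. Main Results.

We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_V^2=u^TVu$. Fix a Markov kernel $q$ that is reversible for $p_\vartheta$, where $\vartheta$ is any known parameter value. Fix also a positive definite matrix $V$ and a number $m\ge1$.

DEFINITION 2.1 (midpoint step and visit). *A midpoint step at rate $\eta$ acts on a pair $(\theta,x)$. Draw $x'\sim q(x,\cdot)$ and put*

$$\Delta=\phi(x)-\phi(x'),\qquad \theta'=\theta+\eta V^{-1}\Delta .$$

*Move to $(\theta',x')$ with probability*

$$1\wedge\exp\Big\{-\Big(\frac{\theta+\theta'}2-\vartheta\Big)^T\Delta\Big\},\tag{2.1}$$

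*and otherwise stay. A visit consists of an independent number of midpoint steps, geometrically distributed on $\{0,1,\dots\}$ with mean $m$.*

The net effect of a visit is the CD update (1.2), preconditioned by $V^{-1}$.

DEFINITION 2.2 (cascade). *Given $\theta_0\in\mathbb R^d$, an integer $K\ge1$ and $\varepsilon\in(0,1]$, let*

$$\eta_t=\frac Kn\Big(1+\frac\varepsilon2+\frac{\varepsilon t}{2n}\Big),\qquad 0\le t\le n .$$

*Draw $\theta^1,\dots,\theta^K$ independently from $\mathcal N(\theta_0,\eta_0V^{-1})$. For $t=1,\dots,n$, set $x=X_t$ and, for $j=1,\dots,K$ in turn:*

1. *update the pair $(\theta^j,x)$ by a visit at rate $\eta_{t-1}$;*
2. *add independent $\mathcal N(0,(\eta_t-\eta_{t-1})V^{-1})$ noise to $\theta^j$.*

*The output is $\tilde\theta=K^{-1}\sum_j\theta^j$.*

The cascade reads the data once and uses $nKm$ transitions of $q$ on average.

Let $P$ be the Metropolis kernel with proposal $q$ and target $p_{\theta_\star}$. It is used only in the analysis. On $L^2(p_{\theta_\star})$ define

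$$R=[I+2m(I-P)]^{-1},\qquad A=I-R .$$

Thus $R$ runs $P$ for a geometric number of steps with mean $2m$, and $0\preceq A\preceq I$.

DEFINITION 2.3 (contrastive information). *For $X\sim p_{\theta_\star}$ and $Y\sim R(X,\cdot)$, let*

$$J_m=\tfrac12\,\mathbb E\,[\phi(X)-\phi(Y)][\phi(X)-\phi(Y)]^T.\tag{2.2}$$

*Equivalently, $u^TJ_mu=\langle u^T\phi,A\,u^T\phi\rangle$.*

This matrix is positive definite unless $P$ conserves some nonzero linear combination of the components of $\phi$. If $P$ has spectral gap $1-\alpha$, the spectral theorem gives

$$\frac{2m(1-\alpha)}{1+2m(1-\alpha)}\,\mathcal I\preceq J_m\preceq\mathcal I.\tag{2.3}$$

The first theorem needs two assumptions, both at the true parameter only.

(A1) $V\preceq J_m$.

(A2) $\mathbb E_{\theta_\star}[u^T(\phi-\mathbb E_{\theta_\star}\phi)]^4\le\kappa^4\|u\|_V^4$ for all $u\in\mathbb R^d$.

THEOREM 2.1. *Assume (A1) and (A2), and let $D=n\|\theta_0-\theta_\star\|_V^2$. There is a constant $C$, bounded by a universal polynomial in $(m,\kappa,1/\varepsilon)$, such that*

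$$n\ge CK^3(d+D+K)\tag{2.4}$$

*implies*

$$\mathrm{KL}\Big(\mathrm{Law}(\tilde\theta)\ \Big\|\ \mathcal N\Big(\theta_\star,\frac{1+\varepsilon}{n}V^{-1}\Big)\Big)\le n\,e^{-\varepsilon^2K/40}.$$

No spectral gap is assumed, and $\phi$ may take values in a lattice. Pinsker's inequality converts the bound to total variation. To choose $\theta_0$ and $V$ from the data and reach the Cramér–Rao bound, we add conditions like those of [14].

(A3) $\theta_\star$ lies in a known compact convex set $\Theta$. On the open $r$-neighborhood of $\Theta$, $\Lambda$ is finite and $\lambda_{\min}I_d\preceq\nabla^2\Lambda\preceq\lambda_{\max}I_d$, with $\lambda_{\min}>0$.

(A4) We can simulate kernels $q_\theta$, measurable in $\theta\in\Theta$. Each is reversible for $p_\theta$ and has norm at most $\alpha<1$ on the mean-zero functions in $L^2(p_\theta)$.

THEOREM 2.2. *Assume (A3) and (A4), and let $\varepsilon\in(0,1]$. There is a constant $C$, depending only on $\varepsilon,\lambda_{\min},\lambda_{\max},r$ and $\operatorname{diam}\Theta$, with the following property. If $\delta\in(0,1/2)$ and*

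$$n\ge Cd\log^4(n/\delta),$$

*then one pass over the data, with at most $Cn\log(n/\delta)/(1-\alpha)$ MCMC transitions in expectation, produces $(\tilde\theta,\hat\Sigma)$ such that*

$$\mathrm{TV}\Big((\tilde\theta,\hat\Sigma),\ (\theta_\star+\hat\Sigma^{1/2}Z,\hat\Sigma)\Big)\le\delta,\qquad \mathbb P\Big(\hat\Sigma\preceq\frac{1+\varepsilon}{n}\mathcal I^{-1}\Big)\ge1-\delta .$$

*Here $Z\sim\mathcal N(0,I_d)$ is independent of $\hat\Sigma$.*

Finally, consider an energy-based model $p_\theta(dx)\propto e^{-E(x,\theta)}c(dx)$, where $E$ need be neither linear nor convex in $\theta$. Let $\theta_0$ be a pilot value.

(A5) For each $x$, $E(x,\cdot)$ extends holomorphically to $\{\omega\in\mathbb C^d:\|\omega-\theta_0\|<r\}$, and $|E(x,\omega)-E(x,\theta_0)|\le B$ there.

Let $q$ be reversible for $p_{\theta_0}$. Let $J_m^0$ be the matrix (2.2) formed with the distribution $p_{\theta_0}$, the kernel $P=q$ and the statistic $\phi=-\nabla_\theta E(\cdot,\theta_0)$. It does not involve $\theta_\star$.

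THEOREM 2.3. *Assume (A5) and $\lambda I_d\preceq V\preceq J_m^0$, with $\lambda>0$. Let $\varepsilon\in(0,1]$ and $\Gamma=d+m+B+1/r+1/\lambda+1/\varepsilon$. There is a universal constant $C_0$ such that, for $n\ge\Gamma^{C_0}$, one can construct $\tilde\theta$ with*

$$\sup_{\|\theta_\star-\theta_0\|\le n^{-1/3}}\mathrm{TV}\Big(\mathrm{Law}(\tilde\theta),\ \mathcal N\Big(\theta_\star,\frac{1+\varepsilon}nV^{-1}\Big)\Big)\le\exp(-n^{1/25}).$$

*In expectation, the construction uses $O(mn^{21/20})$ transitions of $q$ and evaluations of $\phi$ and of the extended energy.*

If $q$ has a spectral gap, (2.3) at $\theta_0$ allows $V$ to be arbitrarily close to the Fisher information at $\theta_0$ by increasing $m$. By (A5), that matrix is within $O(n^{-1/3})$ of the information at $\theta_\star$. For a fixed model with a gap, $m$ and $1/\varepsilon$ may grow like a small power of $n$, so the covariance can be made asymptotically efficient.

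## 3. Proof.

Subsections 3.1–3.4 prove Theorem 2.1. The last two subsections deduce the other theorems.

Replacing $(\theta,\phi)$ by $(V^{1/2}\theta,V^{-1/2}\phi)$ and centering $\phi$, we assume through Subsection 3.4 that $V=I_d$ and $\mathbb E_{\theta_\star}\phi=0$. In those subsections $C$ denotes a quantity bounded by a universal polynomial in $(m,\kappa,1/\varepsilon)$.

Write $p=p_{\theta_\star}$, let $\gamma$ be the standard Gaussian law or density on $\mathbb R^d$, and put $\pi=\gamma\otimes p$. Every random element $U$ below has a *reference law*, which is a product of copies of $\gamma$ and $p$. We write $\mathsf H(U)$ for the relative entropy of its law with respect to the reference, and $\mathsf H(U\mid U')=\mathsf H(U,U')-\mathsf H(U')$.

We use three standard facts about a law $\nu=f\gamma$ with $H=\mathrm{KL}(\nu\|\gamma)<\infty$; see [1].

(G1) (Talagrand) There is a coupling of $w\sim\nu$ and $w'\sim\gamma$ with $\mathbb E\|w-w'\|^2\le2H$.

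(G2) (Gross) $H\le\frac12\mathbb E_\nu\|\nabla\log f\|^2$ for smooth positive $f$.

(G3) For independent $z\sim\nu$ and $\xi\sim\gamma$, the function $s\mapsto\mathsf H(\sqrt{1-s}\,z+\sqrt s\,\xi)$ is nonincreasing and convex on $[0,1)$.

To see (G3), put $s=1-e^{-2T}$. The derivative is $-\frac12e^{2T}$ times the relative Fisher information at time $T$ of the Ornstein–Uhlenbeck flow. That information contracts by at least the factor $e^{-2T'}$ in time $T'$, so the derivative is nondecreasing.

3.1. *Gaussian Invariance.* Let $Q(dx,dx')=p(dx)P(x,dx')$, a symmetric probability measure. For $h>0$ define

$$\mathcal D_h(g)=\frac12\int[g(w,x)-g(w+h\Delta,x')]^2\,\min\{\gamma(w),\gamma(w+h\Delta)\}\,dw\,dQ .$$

At rate $\eta$ we use the coordinate $z=(\theta-\theta_\star)/\sqrt\eta$. A midpoint step then proposes $z'=z+\sqrt\eta\,\Delta$.

LEMMA 3.1. *The midpoint step is reversible for $\pi$. If $(z,x)$ has density $F_0\in L^2(\pi)$ before a visit and density $F$ after it, then*

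$$\int F_0\log F_0\,d\pi\ \ge\ \int F\log F\,d\pi+4m\,\mathcal D_{\sqrt\eta}(\sqrt F).$$

PROOF. The measure $dz\,p_\vartheta(dx)q(x,dx')$ is invariant under the involution $(z,x,x')\mapsto(z',x',x)$. The Metropolis ratio for $\pi$ is therefore

$$\frac{\gamma(z')}{\gamma(z)}\,e^{-(\theta_\star-\vartheta)^T\Delta}
=\exp\Big\{-\Big(\frac{\theta+\theta'}2-\theta_\star\Big)^T\Delta-(\theta_\star-\vartheta)^T\Delta\Big\}.$$

The unknown $\theta_\star$ cancels, leaving the ratio in (2.1). Hence the kernel $T$ of the step is reversible for $\pi$. Since $1\wedge ab\ge(1\wedge a)(1\wedge b)$, its Dirichlet form satisfies $\langle g,(I-T)g\rangle\ge\mathcal D_{\sqrt\eta}(g)$.

The geometric number of steps gives $F_0=F+m(I-T)F$. Suppose first that $F_0$ is bounded away from zero. Convexity of $u\log u$ and the inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ give

$$\int (F_0\log F_0-F\log F)\,d\pi\ge m\langle\log F,(I-T)F\rangle\ge4m\langle\sqrt F,(I-T)\sqrt F\rangle .$$

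In general, apply this to $(1-u)F_0+u$ and let $u\downarrow0$. □

Thus a single learner with a constant rate and fresh data has $\mathcal N(\theta_\star,\eta V^{-1})$ as an invariant law. It need not converge to this law, since its increments may lie in a lattice. The added noise in Definition 2.2 removes that obstruction.

3.2. *Entropy Cost of a Displaced Mean.* If the mean of a learner is displaced, then either the sample is out of equilibrium or entropy is still being dissipated. The next lemma quantifies this with the constant we need.

LEMMA 3.2. *Assume (A1) and (A2). Let $(w,x)$ have density $F$ with respect to $\pi$, with finite entropy. Put $b=\mathbb Ew$ and $H=\mathsf H(w)$. For every $h>0$,*

$$\mathsf H(x\mid w)+4m\,\mathcal D_h(\sqrt F)\ \ge\ \Big(1-\frac\varepsilon8\Big)\frac{h^2\|b\|^2}2-C_1h^4(d+H)H,\tag{3.1}$$

*where $C_1$ is polynomially bounded in $(m,\kappa,1/\varepsilon)$.*

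PROOF. Let $\nu$ be the law of $w$, and set

$$\varepsilon_1=\varepsilon/24,\qquad\sigma=h\|b\|,\qquad\rho=h\sqrt{d+H}.$$

By (G1), $\sigma\le h\sqrt{2H}\le\sqrt2\rho$. The right side of (3.1) is at most $h^2H(1-C_1\rho^2)$, and the left side is nonnegative. By enlarging $C_1$, we may assume that $b\ne0$ and that $\rho\le1$ is smaller than any prescribed inverse polynomial.

*A test function.* Let $\varphi=b^T\phi/\|b\|$. Let $\bar\varphi$ be $\varphi$ clipped to $[-M,M]$, where $M=\kappa^2/\sqrt{\varepsilon_1}$. By (A1) and (A2),

$$\langle\varphi,A\varphi\rangle\ge1,\qquad\|\varphi-\bar\varphi\|_{L^2(p)}^2\le\kappa^4/M^2=\varepsilon_1.\tag{3.2}$$

Put $\psi=R\bar\varphi$. Then $|\psi|\le M$ and $2m(I-P)\psi=A\bar\varphi$. Write $\delta\psi=\psi(x)-\psi(x')$ and $\ell=\sigma\,\delta\psi/2$.

We replace the minimum in $\mathcal D_h$ by a smooth lower bound. Define

$$\chi(\tau)=(1+e^{\tau/\varepsilon_1})^{-\varepsilon_1},\qquad\tau=hw^T\Delta+\tfrac12h^2\|\Delta\|^2 .$$

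Then $\chi(\tau)\le1\wedge e^{-\tau}$ and $\chi(\tau)=e^{-\tau}\chi(-\tau)$. Moreover,

$$\chi_0:=\chi(0)\in[1-\varepsilon_1,1],\qquad\chi'(0)=-\chi_0/2,\qquad|\chi'|\le1,\qquad|\chi''|\le1/\varepsilon_1 .$$

Since $\gamma(w+h\Delta)=e^{-\tau}\gamma(w)$, the measure $\chi(\tau)\gamma(w)\,dw\,dQ$ is dominated by the measure defining $\mathcal D_h$. It is also invariant under $(w,x,x')\mapsto(w+h\Delta,x',x)$, which changes the signs of $\tau$ and $\ell$.

For $g,g'\ge0$ we have $(g-g')^2\ge g^2(1-e^\ell)+g'^2(1-e^{-\ell})$. Integrating this inequality gives

$$4m\,\mathcal D_h(\sqrt F)\ge\int GF\,d\pi,\qquad G(w,x)=4m\int(1-e^\ell)\chi(\tau)\,P(x,dx').$$

As $\rho$ is small, $|\ell|\le1$ and $|G|\le C\sigma\le1$. Apply the variational inequality for relative entropy conditionally on $w$. The left side of (3.1) is at least

$$\mathbb E_\nu\big[-\log\mathbb E_pe^{-G}\big]\ \ge\ \mathbb E_\nu\big[\mathbb E_pG-\tfrac12\mathbb E_pG^2\big]-C\sigma^3.\tag{3.3}$$

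*Expansion.* Let $\omega(w)=h\|w\|+h^2d$. Both marginals of $Q$ equal $p$, so (A2) gives $\|u^T\Delta\|_{L^4(Q)}\le2\kappa\|u\|$. It follows that $\|\tau\|_{L^2(Q)}\le C\omega(w)$. By (G1), $\omega$ has norm at most $3\rho$ in both $L^2(\nu)$ and $L^2(\gamma)$.

Put $G_0=-4m\chi_0\int\ell\,P(x,dx')=-\chi_0\sigma A\bar\varphi$. Then $\mathbb E_p|G-G_0|\le C\sigma(\sigma+\omega)$ and $|G|+|G_0|\le C\sigma$. Hence

$$\mathbb E_\nu\mathbb E_pG^2\le\chi_0\sigma^2\langle A\bar\varphi,A\bar\varphi\rangle+C\sigma^2\rho.\tag{3.4}$$

Next expand $1-e^\ell$ to second order, and replace $\chi(\tau)$ by $\chi_0$ in the quadratic term. Since $\int(\delta\psi)^2dQ=2\langle\psi,(I-P)\psi\rangle$, we obtain

$$\mathbb E_\nu\mathbb E_pG\ge2m\sigma\,\mathbb E_\nu\Psi-\frac{\chi_0\sigma^2}2\langle R\bar\varphi,A\bar\varphi\rangle-C\sigma^2\rho,\tag{3.5}$$

where $\Psi(w)=-\int\delta\psi\,\chi(\tau)\,dQ$.

*The linear term.* The invariance noted above and the antisymmetry of $\delta\psi$ imply that $\mathbb E_\gamma\Psi=0$ exactly. The linear function

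$$\Psi_0(w)=\frac{\chi_0h}2\int\delta\psi\;w^T\Delta\,dQ=\chi_0h\langle(I-P)\psi,w^T\phi\rangle$$

also has mean zero under $\gamma$. For a unit vector $u$, the Cauchy–Schwarz inequality gives

$$|u^T\nabla(\Psi-\Psi_0)(w)|=h\Big|\int\delta\psi\,[\chi'(\tau)-\chi'(0)]\,u^T\Delta\,dQ\Big|\le Ch\,\omega(w).$$

Using the coupling in (G1),

$$|\mathbb E_\nu(\Psi-\Psi_0)|\le Ch\,\mathbb E\big[(\omega(w)+\omega(w'))\|w-w'\|\big]\le Ch\rho\sqrt H.\tag{3.6}$$

Also $2m\sigma\,\mathbb E_\nu\Psi_0=\chi_0\sigma^2\langle A\bar\varphi,\varphi\rangle$.

Combine (3.3)–(3.6), using $R+A=I$ and $\sigma\le h\sqrt{2H}$. The left side of (3.1) is at least

$$\frac{\chi_0\sigma^2}2\big[2\langle A\bar\varphi,\varphi\rangle-\langle\bar\varphi,A\bar\varphi\rangle\big]-C\sigma h\rho\sqrt H .$$

The bracket equals $\langle\varphi,A\varphi\rangle-\langle\varphi-\bar\varphi,A(\varphi-\bar\varphi)\rangle$, which is at least $1-\varepsilon_1$ by (3.2). Finally,

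$$C\sigma h\rho\sqrt H\le\frac{\varepsilon_1\sigma^2}2+\frac{C^2}{2\varepsilon_1}h^2\rho^2H,\qquad(1-\varepsilon_1)^2-\varepsilon_1\ge1-\frac\varepsilon8 .$$

This proves (3.1). □

The error in (3.1) vanishes with $H$. Taylor remainders therefore affect the speed of convergence but leave no polynomial bias.

3.3. *Entropy Drift Criterion.* We now pass from means to entropies. The side variable $\zeta$ will represent the upstream learners.

LEMMA 3.3. *Assume (A1) and (A2). Suppose that the density of $(\zeta,z^{\rm in},x^{\rm in})$ with respect to its reference law has squared $L^2$ norm at most $e^D$. Let $(z,x)$ result from a visit to $(z^{\rm in},x^{\rm in})$ at rate $\eta\le1/2$. Put $z^+=\sqrt{1-s_1}\,z+\sqrt{s_1}\,\xi$ with independent $\xi\sim\gamma$. If*

$$s:=\frac{s_1}{2\eta}\in(0,1),\qquad H_0\ge4,\qquad C_1\eta(d+H_0)\le s^2,\tag{3.7}$$

*then*

$$\mathsf H(z^{\rm in},x^{\rm in}\mid\zeta)\ge\Big[1+\Big(1-\frac\varepsilon8\Big)\eta\Big]\mathsf H(z^+\mid\zeta)-\eta H_0e^{(D-H_0)/2}.$$

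PROOF. Let $F_\zeta$ be the conditional density of $(z,x)$ given $\zeta$. By Lemma 3.1 and the chain rule,

$$\mathsf H(z^{\rm in},x^{\rm in}\mid\zeta)\ge\mathsf H(z\mid\zeta)+S,\qquad S:=\mathsf H(x\mid z,\zeta)+4m\,\mathbb E\,\mathcal D_{\sqrt\eta}(\sqrt{F_\zeta}).\tag{3.8}$$

Make the orthogonal change of variables

$$y=\sqrt{1-s}\,z+\sqrt s\,\xi,\qquad w=\sqrt s\,z-\sqrt{1-s}\,\xi,$$

so that $z=\sqrt{1-s}\,y+\sqrt s\,w$. We apply Lemma 3.2 to $(w,x)$ conditionally on $(\zeta,y)$, with $h=\sqrt{\eta/s}$. Denote the conditional density, mean and entropy in that lemma by $F_{\zeta,y}$, $b$ and $H$. We average each term of (3.1) in turn.

First, $\mathsf H(x\mid w,y,\zeta)=\mathsf H(x\mid z,\zeta)$, because $\xi$ is independent of $(\zeta,z,x)$.

Second, at fixed $y$, the shift $w\mapsto w+h\Delta$ sends $z$ to $z+\sqrt\eta\,\Delta$. Averaging over $y$ cancels the normalization of $F_{\zeta,y}$. In the variables $(z,\xi)$, the resulting weight in the Dirichlet form is

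$$\min\big\{\gamma(z)\gamma(\xi),\ \gamma(z+\sqrt\eta\,\Delta)\,\gamma(\xi-\sqrt{1-s}\,h\Delta)\big\}.$$

Its integral over $\xi$ is at most $\min\{\gamma(z),\gamma(z+\sqrt\eta\,\Delta)\}$. Thus $\mathbb E\,\mathcal D_h(\sqrt{F_{\zeta,y}})\le\mathbb E\,\mathcal D_{\sqrt\eta}(\sqrt{F_\zeta})$.

Third, let $f$ and $f_s$ be the densities of $(\zeta,z)$ and $(\zeta,y)$ with respect to their reference laws. Gaussian integration by parts gives $\nabla_y\log f_s=\sqrt{(1-s)/s}\;b$. By (G2),

$$\tfrac12h^2\,\mathbb E\|b\|^2\ge\eta\,\mathsf H(y\mid\zeta).$$

Fourth, put $\Xi=\mathbb EH=\mathsf H(z\mid\zeta)-\mathsf H(y\mid\zeta)$. Since $H=\mathbb E[\log(f/f_s)\mid\zeta,y]$, the Jensen and Cauchy–Schwarz inequalities give

$$\mathbb Ee^{H/2}\le\mathbb E\sqrt{f/f_s}\le(\mathbb Ef)^{1/2}(\mathbb Ef_s^{-1})^{1/2}\le e^{D/2}.$$

Here $\mathbb Ef$ is the squared $L^2$ norm of $f$, and neither a visit nor marginalization increases that norm. As $u^2e^{-u/2}$ decreases for $u\ge4$,

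$$\mathbb E[(d+H)H]\le(d+H_0)\Xi+H_0^2e^{(D-H_0)/2}.$$

By (3.7), $C_1h^4\le\eta/(d+H_0)$. Lemma 3.2 therefore yields

$$S\ge(1-\varepsilon/8)\eta\,\mathsf H(y\mid\zeta)-\eta\Xi-\eta H_0e^{(D-H_0)/2}.\tag{3.9}$$

The added noise pays for the term $\eta\Xi$. Indeed, $s_1/s=2\eta\le1$, so (G3) gives

$$\mathsf H(z\mid\zeta)\ge\mathsf H(z^+\mid\zeta)+2\eta\Xi.\tag{3.10}$$

Insert (3.9) and (3.10) in (3.8), and use $\mathsf H(y\mid\zeta)+\Xi=\mathsf H(z\mid\zeta)\ge\mathsf H(z^+\mid\zeta)$. □

3.4. *Proof of Theorem 2.1.* Let $z_t^j=(\theta^j-\theta_\star)/\sqrt{\eta_t}$ be the state of learner $j$ after observation $t$, and put

$$a(t,j)=\mathsf H(z_t^1,\dots,z_t^j).$$

Then $a(t,0)=0$. Since $\eta_0\ge K/n$, we have $a(0,j)\le D/2$, and the initial joint density has squared $L^2$ norm $\exp(K\|\theta_0-\theta_\star\|^2/\eta_0)\le e^D$.

In these coordinates, the noise step is that of Lemma 3.3 with $s_1=1-\eta_{t-1}/\eta_t$. Every operation of the cascade maps reference laws to reference laws: adjoining $X_t$, making a visit, adding noise and discarding a sample. The $L^2$ bound thus holds at all times.

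With $\eta=\eta_{t-1}\le2K/n$, we have $\varepsilon/(16K)\le s\le\varepsilon/(4K)$. Take $H_0=D+4K$. Then (2.4) implies $\eta\le1/2$ and (3.7).

Apply Lemma 3.3 to learner $j$ in round $t$, with $\zeta=(z_t^1,\dots,z_t^{j-1})$. The incoming triple is obtained from $(z_{t-1}^1,\dots,z_{t-1}^j,X_t)$ by operations that preserve the reference law. Its entropy is therefore at most $a(t-1,j)$. Put

$$\beta=\Big(1+\frac{5\varepsilon}{16}\Big)\frac Kn\le\Big(1-\frac\varepsilon8\Big)\eta_0,\qquad e_0=\frac{2K}n(D+4K)e^{-2K}.$$

The lemma gives

$$a(t-1,j)-a(t,j-1)\ge(1+\beta)[a(t,j)-a(t,j-1)]-e_0,$$

and hence

$$a(t,j)\le\frac1{1+\beta}\,a(t-1,j)+\frac\beta{1+\beta}\,a(t,j-1)+e_0.\tag{3.11}$$

Consider a random walk from $(n,K)$ that lowers $j$ with probability $\beta/(1+\beta)$ and otherwise lowers $t$. It reaches an axis within $n+K$ moves. If it reaches $t=0$ first, fewer than $K$ of its first $n$ moves lowered $j$. Iterating (3.11) gives

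$$a(n,K)\le\frac D2\,\mathbb P\Big\{\mathrm{Bin}\Big(n,\frac\beta{1+\beta}\Big)<K\Big\}+(n+K)e_0 .$$

By (2.4), $\beta\le\varepsilon/20$, so the binomial mean $\mu$ is at least $(1+\varepsilon/4)K$. Chernoff's inequality bounds the probability by $\exp\{-(\mu-K)^2/(2\mu)\}\le e^{-\varepsilon^2K/40}$. Using (2.4) again,

$$a(n,K)\le\big[D/2+4K(D+4K)\big]e^{-\varepsilon^2K/40}\le ne^{-\varepsilon^2K/40}.$$

Under the reference law, $\tilde\theta$ is Gaussian with mean $\theta_\star$ and covariance $(\eta_n/K)I_d=(1+\varepsilon)I_d/n$. The data processing inequality completes the proof. □

3.5. *Proof of Theorem 2.2.* We return to the original coordinates and write $L=\log(n/\delta)$. The pilot comes from projected online CD and the standard median device [18].

LEMMA 3.4. *Let $\Theta\ni\theta_\star$ be compact and convex. Suppose that, for each $\theta\in\Theta$, one fresh observation yields a random vector $g$ with*

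$$(\theta_\star-\theta)^T\mathbb Eg\ge\lambda\|\theta-\theta_\star\|^2,\qquad\mathbb E\|g\|^2\le G^2 .$$

*Then $N\ge\lceil8L\rceil$ observations yield $\theta_0\in\Theta$ with $\|\theta_0-\theta_\star\|^2\le CG^2L/(\lambda^2N)$, except with probability $e^{-L}$. Here $C$ is universal.*

PROOF. Iterate $\theta_{t+1}=\Pi_\Theta(\theta_t+g_t/(\lambda t))$, where $\Pi_\Theta$ is the projection. The mean squared errors satisfy $v_{t+1}\le(1-2/t)v_t+G^2/(\lambda t)^2$. By induction, $v_{t+1}\le G^2/(\lambda^2t)$.

Split the data equally among $\lceil8L\rceil$ runs, and let $\varrho$ be twice the resulting bound on the root mean squared error. By the Markov and Hoeffding inequalities, a strict majority of the runs end within $\varrho$ of $\theta_\star$, except with probability $e^{-L}$. Choose the endpoint with the smallest ball about it that contains a strict majority of endpoints. This ball has radius at most $2\varrho$ and contains a good endpoint. Its center is thus within $3\varrho$ of $\theta_\star$. □

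In the rest of this subsection, constants have the dependence allowed in Theorem 2.2. For $\theta\in\Theta$, unit $u$ and $|a|<r$, (A3) gives

$$\mathbb E_\theta\exp\{a\,u^T(\phi-\nabla\Lambda(\theta))\}\le e^{\lambda_{\max}a^2/2}.\tag{3.12}$$

These centered variables therefore have exponential tails and fourth moments at most $C$.

LEMMA 3.5. *Assume (A3) and (A4). Let $\vartheta=\theta_0\in\Theta$ with $\|\theta_0-\theta_\star\|<r$, and let $q=q_{\theta_0}^k$. With $\sigma=\|\theta_0-\theta_\star\|+\alpha^k$,*

$$J_m\succeq(1-1/m-C\sigma^{2/3})\,\mathcal I .$$

PROOF. Let $\varphi=u^T(\phi-\nabla\Lambda(\theta_\star))$ with $\|u\|=1$. The kernel $P$ rejects a proposal with probability at most $|(\theta_\star-\theta_0)^T\Delta|$. By (3.12), $\|P\varphi-q\varphi\|_{L^2(p_{\theta_0})}\le C\sigma$. By (A4),

$$\|q\varphi\|_{L^2(p_{\theta_0})}\le|\mathbb E_{\theta_0}\varphi|+\alpha^k\sqrt{\lambda_{\max}}\le C\sigma .$$

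The squared $L^2(p_{\theta_0})$ norm of $dp_{\theta_\star}/dp_{\theta_0}$ is $\exp\{\Lambda(2\theta_\star-\theta_0)-2\Lambda(\theta_\star)+\Lambda(\theta_0)\}\le C$. By the Cauchy–Schwarz inequality, $\|P\varphi\|_{L^1(p_{\theta_\star})}\le C\sigma$.

Since $P$ preserves $p_{\theta_\star}$, also $\|P\varphi\|_{L^4(p_{\theta_\star})}\le C$. Interpolation gives $\|P\varphi\|^2_{L^2(p_{\theta_\star})}\le C\sigma^{2/3}$.

On $[-1,1]$ we have $[1+2m(1-v)]^{-1}\le1/m+4v^2$. Hence $\langle\varphi,R\varphi\rangle\le u^T\mathcal Iu/m+C\sigma^{2/3}$. The claim follows because $\mathcal I\succeq\lambda_{\min}I_d$. □

PROOF OF THEOREM 2.2. Put $\varepsilon_2=\varepsilon/20$ and reserve two batches of $\lfloor\varepsilon_2n\rfloor$ observations.

*Choosing $\theta_0$.* By (A3) and (3.12), for each $\theta\in\Theta$ we have $\log(dp_{\theta_\star}/dp_\theta)\le CL$ outside a set of $p_{\theta_\star}$-probability $e^{-3L}$. By (A4), a run of $\lceil C'L/(1-\alpha)\rceil$ steps of $q_\theta$ from a fresh observation $X$ ends at a point $Y$ whose law is within $2e^{-3L}$ of $p_\theta$.

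Use $g=\phi(X)-\phi(Y)$ in the procedure of Lemma 3.4. Coupling each $Y$ to a variable with conditional law exactly $p_\theta$ given the past costs at most $2ne^{-3L}$ in total. The coupled procedure satisfies the lemma with $\lambda=\lambda_{\min}$ and $G^2=Cd$. The first batch thus gives

$$\|\theta_0-\theta_\star\|^2\le CdL/n$$

except with probability $\delta/4$.

*Choosing $V$.* From the second batch form the vectors $U_i=[\phi(X_{2i-1})-\phi(X_{2i})]/\sqrt2$, whose second moment is $\mathcal I$. Replace $U_i$ by zero when $\|U_i\|>C_2\sqrt d$. By the fourth moment bound and the Cauchy–Schwarz inequality, this changes the second moment by at most $C/C_2$ in operator norm.

We use the matrix Chernoff inequality [22]: the average of $N$ i.i.d. positive semidefinite matrices with mean $I_d$ and norm at most $b$ lies between $(1-u)I_d$ and $(1+u)I_d$, except with probability $2de^{-u^2N/(3b)}$, for $0<u<1$. For $C_2$ large, after whitening, it shows that the empirical second moment $\hat{\mathcal I}$ lies between $(1\pm\varepsilon_2)\mathcal I$, except with probability $\delta/4$. Set $V=(1-2\varepsilon_2)\hat{\mathcal I}$, or $V=I_d$ if this matrix is singular. On the good event,

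$$(1-3\varepsilon_2)\mathcal I\preceq V\preceq(1-\varepsilon_2)\mathcal I .$$

*Running the cascade.* Take $m=2/\varepsilon_2$ and $k=\lceil C/(1-\alpha)\rceil$ in Lemma 3.5. On the two good events, $J_m\succeq(1-\varepsilon_2)\mathcal I\succeq V$, (A2) holds with $\kappa\le C$, and $D\le CdL$.

Run the cascade on the remaining $n'$ observations, with accuracy $\varepsilon_2$ and $K=\lceil CL\rceil$. Condition (2.4) follows from the assumed lower bound on $n$. Conditionally on good reserved batches, Theorem 2.1 and Pinsker's inequality put $\tilde\theta$ within $\delta/2$ of $\mathcal N(\theta_\star,\hat\Sigma)$, where

$$\hat\Sigma=\frac{1+\varepsilon_2}{n'}V^{-1}\preceq\frac{1+\varepsilon_2}{(1-2\varepsilon_2)(1-3\varepsilon_2)}\frac{\mathcal I^{-1}}n\preceq\frac{1+\varepsilon}n\mathcal I^{-1}.$$

The pilot and the cascade each use at most $CnL/(1-\alpha)$ transitions in expectation. □

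3.6. *Proof of Theorem 2.3.* We convert the data into a sample from the tangent exponential family by rejection. The acceptance probability depends on $\theta_\star$, but it can be simulated from a Gaussian observation of $\theta_\star$. The cascade in turn produces such an observation from the converted data. We show that alternating these two operations is a contraction.

Here $C$ denotes a universal power of $\Gamma$. By taking $C_0$ large, we may assume that each such constant is at most $n^{1/1000}$.

Let $\phi=-\nabla_\theta E(\cdot,\theta_0)$ and define

$$\bar p_\theta\propto e^{(\theta-\theta_0)^T\phi}\,p_{\theta_0},\qquad U(x,\omega)=E(x,\theta_0)-E(x,\omega)-(\omega-\theta_0)^T\phi(x).$$

Then $\bar p_{\theta_\star}\propto e^{-U(\cdot,\theta_\star)}p_{\theta_\star}$. Cauchy's estimates give

$$\|\phi(x)\|\le B/r,\qquad|U(x,\omega)|\le2B\|\omega-\theta_0\|^2/r^2\quad\text{for }\|\omega-\theta_0\|\le r/2.\tag{3.13}$$

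Consider the family $\bar p_\theta$ with $\vartheta=\theta_0$. The law $\bar p_{\theta_\star}$ is within $Cn^{-1/3}$ of $p_{\theta_0}$ in total variation, and its Metropolis kernel rejects with probability at most $Cn^{-1/3}$. By (2.2), $J_m$ is within $Cn^{-1/3}$ of $J_m^0$ in operator norm. This family therefore satisfies (A1) and (A2) with the matrix $V_1=V/(1+\varepsilon/4)$ and $\kappa\le C$.

Set

$$K=\lceil n^{1/20}\rceil,\qquad n_1=\lfloor n/K^3\rfloor,\qquad n_2=\lfloor n/K\rfloor-(2K+1)n_1,$$

and put $\upsilon=K^{-2}$ and $\Sigma_1=2V_1^{-1}/n_1$. Condition (2.4) holds for every sample size between $n_1$ and $n$, with accuracy $1$ or $\varepsilon/4$.

A *test* uses a random vector $W\in\mathbb R^d$, a fresh block $X_1,\dots,X_N$ with $N\in\{n_1,n_2\}$, and $n_1$ further fresh observations $X'_i$. Define

$$S(\omega)=\frac N{n_1}\sum_{i\le n_1}U(X_i',\omega)-\sum_{i\le N}U(X_i,\omega).$$

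Draw an independent $G\sim\mathcal N(0,\Sigma_1)$ and put $\omega=W+\mathrm iG$. If $\|\omega-\theta_0\|\le2n^{-1/3}$, pass the block with probability $(1-\upsilon)\operatorname{Re}e^{S(\omega)}$, clipped to $[1-2\upsilon,1]$. Otherwise pass it with probability one.

LEMMA 3.6. *Suppose that $W$ is independent of the observations in the test and is within total variation distance $\delta$ of $\mathcal N(\theta_\star,\Sigma_1)$. Conditionally on passing, the block is within $4\upsilon\delta+8e^{-K}$ of $\bar p_{\theta_\star}^{\otimes N}$.*

PROOF. For fixed $\omega$ with $\|\omega-\theta_0\|\le2n^{-1/3}$, the sum $S(\omega)$ has mean zero. By (3.13) and Hoeffding's lemma, its real and imaginary parts are sub-Gaussian with variance proxy

$$Cn^{-4/3}(N+N^2/n_1)\le CKn^{-1/3}.$$

Since $\upsilon^2n^{1/3}/K\ge n^{1/12}/C$, it follows that

$$\mathbb E\big[(1+e^{|S(\omega)|})\,\mathbb I\{|S(\omega)|>\upsilon/2\}\big]\le e^{-K},\qquad\mathbb Ee^{S(\theta_\star)}\le2.\tag{3.14}$$

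Clipping has no effect when $|S(\omega)|\le\upsilon/2$.

Suppose first that $\delta=0$. Then $\xi=W-\theta_\star+\mathrm iG$ has a law invariant under multiplication by complex numbers of modulus one. For fixed observations, the mean value property of holomorphic functions gives

$$\mathbb E_\xi\big[e^{S(\theta_\star+\xi)}\,\mathbb I\{\|\xi\|\le n^{-1/3}\}\big]=e^{S(\theta_\star)}\,\mathbb P(\|\xi\|\le n^{-1/3}).$$

Moreover, $\mathbb P(\|\xi\|>n^{-1/3})\le4d\exp(-n_1n^{-2/3}/C)\le e^{-K}$. Let $\mathsf a$ be the probability of passing given the observations in the test. Together with (3.14), these facts give $\mathbb E|\mathsf a-(1-\upsilon)e^{S(\theta_\star)}|\le4e^{-K}$.

Passing probabilities lie in an interval of length $2\upsilon$. For general $\delta$, changing the law of $W$ therefore changes $\mathsf a$ by at most $2\upsilon\delta$. So

$$\mathbb E\big|\mathsf a-(1-\upsilon)e^{S(\theta_\star)}\big|\le2\upsilon\delta+4e^{-K}.$$

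For nonnegative weights $f$ and $g$, the normalized laws differ in total variation by at most $\mathbb E|f-g|/\mathbb Ef$. Here $\mathbb E\,\mathsf a\ge1/2$. Finally, the weight $e^{S(\theta_\star)}$ factorizes over the observations, and under it the block has law exactly $\bar p_{\theta_\star}^{\otimes N}$. □

PROOF OF THEOREM 2.3. An *attempt* begins with $W_0=\theta_0$. For $j=1,\dots,K$, it tests a block of size $n_1$ using $W_{j-1}$. It then obtains $W_j$ by running the cascade on that block, with matrix $V_1$, accuracy $1$ and $K$ learners. Lastly, it tests a block of size $n_2$ using $W_K$. The attempt fails if any test fails, and otherwise returns the last block.

Let $\delta_j$ be the total variation distance from $\mathcal N(\theta_\star,\Sigma_1)$ of the law of $W_j$, given that the first $j$ tests pass. Lemma 3.6, Theorem 2.1 and Pinsker's inequality give

$$\delta_j\le4\upsilon\delta_{j-1}+8e^{-K}+\sqrt n\,e^{-K/80}.$$

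As $4\upsilon\le1/e$ and $\delta_0\le1$, we have $\delta_K\le16\sqrt n\,e^{-K/80}$. By Lemma 3.6 again, a returned block is within $ne^{-K/80}$ of $\bar p_{\theta_\star}^{\otimes n_2}$.

Each attempt uses at most $\lfloor n/K\rfloor$ observations, so we can make $K$ independent attempts. Each fails with probability at most $2\upsilon(K+1)\le\varepsilon/20$. By Hoeffding's inequality, at least $K'=\lceil(1-\varepsilon/10)K\rceil$ succeed, except with probability $e^{-\varepsilon^2K/200}$. In the exceptional case output $\theta_0$.

Given the set of successful attempts, the returned blocks are independent. Pool the first $K'$ of them. This gives $n'=K'n_2\ge n/(1+\varepsilon/4)$ observations whose joint law is within $Kne^{-K/80}$ of $\bar p_{\theta_\star}^{\otimes n'}$.

Run the cascade on the pooled sample with matrix $V_1$, accuracy $\varepsilon/4$ and $K$ learners. Its target covariance is

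$$\frac{(1+\varepsilon/4)^2}{n'}V^{-1}\preceq\frac{1+\varepsilon}nV^{-1}.$$

Add independent Gaussian noise to make up the difference. The total error is at most $3n^2e^{-\varepsilon^2K/1280}\le\exp(-n^{1/25})$. Each observation enters at most one cascade, which gives the stated cost. □

## 4. Examples.

4.1. *Zero-inflated Gaussian.* This example shows that Theorem 2.2 holds where normality of the MLE fails, and that its sample size is nearly optimal.

Let $\theta=(a,b)\in\mathbb R\times\mathbb R^{d-1}$ and $\phi(X)=X=(Y,YG)$. Here $G\sim\mathcal N(b,I_{d-1})$, and $Y$ is an independent Bernoulli variable with log-odds $a+\|b\|^2/2$. This is a family (1.1) with $\Lambda(\theta)=\log(1+e^{a+\|b\|^2/2})$. With $\mu=\mathbb EY$,

$$\operatorname{Var}_\theta(u_0Y+Yv^TG)=\mu\|v\|^2+\mu(1-\mu)(u_0+v^Tb)^2 .$$

Thus (A3) holds on the unit ball with $r=1$ and absolute constants. Exact sampling gives (A4).

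*The MLE needs $n\gtrsim d^2$.* Let $N_1=\sum_iY_i$, and let $\bar G$ be the mean of the observed Gaussian vectors. The MLE of $a$ is

$$\hat a=\log\frac{N_1}{n-N_1}-\frac{\|\bar G\|^2}2 .$$

At $\theta_\star=0$, as $n,d\to\infty$, we have $\sqrt n\,\hat a=O_p(1)-(1+o_p(1))d/\sqrt n$. This diverges if $n\ll d^2$. The cascade is Gaussian in total variation and nearly efficient as soon as $n\gg d\log^4n$.

*Every estimate needs $n\gtrsim d$.* Fix $M$ and put $\varrho^2=M/\sqrt n$. Compare $\theta=0$ with the mixture in which $a=-\varrho^2/2$ and $b$ is uniform on $\{\pm\varrho/\sqrt{d-1}\}^{d-1}$. The $Y_i$ have the same law in both cases. Given them, the second moment of the likelihood ratio is

$$\cosh\Big(\frac{N_1\varrho^2}{d-1}\Big)^{d-1}\le\exp\Big\{\frac{M^2n}{2(d-1)}\Big\}.$$

If $n\to\infty$ and $n/d\to0$, the two hypotheses become indistinguishable, although their values of $a$ differ by $M/(2\sqrt n)$. Since $M$ is arbitrary, no estimate of $a$ is uniformly $\sqrt n$-consistent. The conclusion of Theorem 2.2 with small $\delta$ is then impossible.

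4.2. *Fully-visible Boltzmann Machine.* This example illustrates that mixing is unnecessary. Let

$$p_\theta(x)\propto\exp\Big(\sum_{j<k}\theta_{jk}x_jx_k\Big),\quad x\in\{\pm1\}^N,\qquad\Theta=\Big\{\max_j\sum_k|\theta_{jk}|\le B\Big\},$$

where arrays are symmetric with zero diagonal. For large $B$, this class contains models with exponentially slow single-site dynamics, and approximating its partition functions is NP-hard [20]. Constants $c,C$ in this subsection depend only on $B$.

Let $q$ flip a uniformly chosen spin, and take $\vartheta=0$ and $m=N$. We claim that $J_m\succeq cI_d$.

Put $D_jf=f-\mathbb E[f\mid x_{-j}]$ and $\mathsf G=\sum_jD_j$, with expectations under $p_{\theta_\star}$. For $\varphi=\sum_jv_jx_j+\sum_{j<k}u_{jk}x_jx_k$, we have $D_j\varphi=e_ja_j$, where

$$e_j=x_j-\tanh\Big(\sum_k\theta_{\star,jk}x_k\Big),\qquad a_j=v_j+\sum_ku_{jk}x_k .$$

With $S=\sum_j\mathbb Ea_j^2$, it follows that $cS\le\langle\varphi,\mathsf G\varphi\rangle\le S$.

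We bound the cross terms in $\mathbb E(\mathsf G\varphi)^2$ as in Chatterjee [8]. Fix $j\ne k$ and condition on the other spins. Both $e_j$ and $e_jx_j$ are within $|\theta_{\star,jk}|$ of functions that do not involve $x_k$, and $e_k$ is orthogonal to such functions. Hence $e_je_k$, $e_je_kx_j$ and, by symmetry, $e_je_kx_k$ have conditional means at most $2|\theta_{\star,jk}|$ in absolute value. Separating the terms with coefficient $u_{jk}$ from $a_j$ and $a_k$ gives

$$|\mathbb E\,D_j\varphi\,D_k\varphi|\le C|\theta_{\star,jk}|\,\mathbb E(a_j^2+a_k^2)+Cu_{jk}^2 .$$

Summing, $\mathbb E(\mathsf G\varphi)^2\le C(S+\|u\|^2)$.

For $u=0$, the Cauchy–Schwarz inequality applied to $\langle\varphi,\mathsf G\varphi\rangle$ now gives $\mathbb E(v^Tx)^2\ge c\|v\|^2$. Applying this to each $a_j$ shows that $S\ge c\|u\|^2$ when $v=0$.

Metropolis flip probabilities dominate Gibbs flip probabilities, so $N(I-P)\succeq\mathsf G$. Operator monotonicity and the Cauchy–Schwarz inequality then give, for $v=0$ and $u\neq0$,

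$$u^TJ_mu\ge\langle\varphi,2\mathsf G(I+2\mathsf G)^{-1}\varphi\rangle\ge\frac{2\langle\varphi,\mathsf G\varphi\rangle^2}{\langle\varphi,\mathsf G\varphi\rangle+2\mathbb E(\mathsf G\varphi)^2}\ge c\|u\|^2 .$$

Thus (A1) and (A2) hold with $V=cI_d$ and $\kappa\le CN$.

For the pilot, use CD with one random-scan Gibbs step, which is stochastic pseudo-likelihood ascent [13]. With $u=\theta_\star-\theta$, the lower bound on $\tanh'$ over $[-B,B]$ gives $u^T\mathbb Eg\ge cS/N\ge c\|u\|^2/N$. Also $\|g\|^2\le4N$. Lemma 3.4 on half of the data gives $D\le CN^3\log(n/\delta)$, except with probability $\delta/n$.

Theorem 2.1 now yields the following, at every temperature. *There are a universal $C_3$ and constants $C,\sigma_B$ depending only on $B$ such that, if $n\ge CN^{C_3}\log^4(n/\delta)$, an expected polynomial-time algorithm turns $n$ samples into a vector within total variation distance $\delta$ of $\mathcal N(\theta_\star,\sigma_B^2I_d/n)$.*

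4.3. *Restricted Boltzmann Machine.* Take $N$ visible and $N'$ hidden spins. Summing out the hidden layer gives the energy

$$E(x,\theta)=-b^Tx-\sum_{j\le N'}\log\cosh(c_j+W_j^Tx),\qquad\theta=(b,c,W).$$

On the strip $|\operatorname{Im}u|<\pi/4$, the function $\log\cosh u$ is holomorphic and its derivative has modulus at most one. So (A5) holds at every $\theta_0$, with $r=1/(2\sqrt{N+1})$ and $B=N'+1$.

The usual CD transition, from visible to hidden to visible, is reversible for $p_{\theta_0}$. For a fixed machine, its spectral gap is bounded below near $\theta_\star$. If the Fisher information at $\theta_\star$ is nonsingular, Theorem 2.3 and (2.3) turn any $n^{-1/3}$-accurate pilot into an estimate with asymptotically efficient covariance whose law is Gaussian up to $\exp(-n^{1/25})$. Here $\theta_\star$ is whichever of the equivalent true parameters lies near the pilot. A random pilot should be computed on separate data, and its failure probability is added to the error.

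## 5. Discussion.

The random walk identified in [14] is usually treated as noise to be averaged away. With the midpoint correction and fresh data, its invariant law is known exactly, and this supplies a pivot that the likelihood does not provide. The model and the sampler determine how fast that law is approached. In Theorem 2.1, a poor sampler forces a smaller $V$ and hence wider confidence sets, but the coverage guarantee has the same form once (2.4) holds.

The results have limits. They concern a modified, one-pass form of CD in a correctly specified model. The estimate is randomized, which is unavoidable for total variation convergence on a discrete sample space. Theorem 2.3 is local: it does not find a pilot in a non-convex model, and it does not address the conjecture in [14] about unmodified CD. We have not optimized the constants, the power of the logarithm or the exponent $1/25$.

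The main question left open is whether the nearly linear sample size of Theorem 2.2 extends to nonlinear energies. The rejection step of Section 3.6 needs a whole block to be close to the tangent family, so that range appears to require a different argument.
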